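# Exchangeable extensions of the Conway–Maxwell multivariate Bernoulli distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many components can be added to a Conway–Maxwell multivariate Bernoulli vector, with dimension $d$ and parameters $r$ and $\nu$, so that the longer vector is exchangeable. There is no limit when $\nu\le1$. For fixed $r$ and $\nu>1$, we prove that in all sufficiently high dimensions at most three components can be added, except at $(r,\nu)=(1/2,2)$, where the answer is $d$. For each $\nu$, we find the exact number in high dimension for $r=1/2$ and for almost every other $r$. We also find its order of magnitude when $\nu-1$ is positive and small, but not exponentially small in $d$. For $\nu=1+1/d$, this order is $\log d$.

## 1 Introduction

In this paper, we ask whether a vector with the Conway–Maxwell multivariate Bernoulli distribution $\mathrm{CMMB}_d(r,\nu)$ can be part of a longer exchangeable vector, and how long that vector can be. This distribution is the exchangeable law on $\{0,1\}^d$ whose sum is Conway–Maxwell-binomial (Shmueli et al., 2005; Kadane, 2016). Cossette et al. (2026) show that, once the marginal mean is fixed, the family is a supermodular chain in which dependence decreases with $\nu$, with independence at $\nu=1$. They also prove the strongly Rayleigh property for positive integer $\nu$. The real-rootedness theorem of Kabluchko and Marynych (2026) extends this property to all real $\nu\ge2$.

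We write $e_d(r,\nu)$ for the largest number of components that can be added, where the longer vector may have any exchangeable law. This number matters when the $d$ units are viewed as a sample from a larger homogeneous group, as under the marginal compatibility assumption for clustered binary data (Pang and Kuk, 2007). It is infinite for $\nu\le1$. For $\nu>1$, the only restriction we know of in the literature on this family is the classical correlation bound (Kadane, 2016), which allows about $d/(\nu-1)$ further components.

The closest earlier work is that of Liggett et al. (2007) on the antiferromagnetic Curie–Weiss model. They prove that the correlation bound is asymptotically sharp for that model when the dimension is fixed and the coupling tends to zero. They also observe a parity effect and, in dimension four, a failure of monotonicity in the coupling.

We first show that the CMMB family falls far short of the correlation bound. For fixed $\nu>1$ and $(r,\nu)\ne(1/2,2)$, we have $e_d(r,\nu)\le3$ for all large $d$ (Theorem 3.1). We then compute $e_d(r,\nu)$ for large $d$, outside a null set of parameters where we obtain only bounds (Theorem 3.2). For instance, when $r=1/2$ and $d$ is odd, it is eventually $3$ for $1<\nu<2$, is $d$ for $\nu=2$, and is eventually $1$ for $2<\nu<5/2$. Finally, for $e^{-cd}\le\nu-1\le c$, with $c=c(r)>0$, we prove that $1+e_d(r,\nu)$ has the order of
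$$1+\frac{\log(1/(\nu-1))}{1+(\nu-1)\log d}$$
(Theorem 4.1).

The proofs reduce the problem to a few alternating sums of powers of binomial coefficients. We estimate them by the contour method of de Bruijn (1958, Chapter 6), who studied $\sum_k(-1)^k\binom{2n}{k}^s$ and found its change of behaviour at $s=3/2$.

Section 2 sets up the extension problem and derives necessary conditions. Section 3 treats fixed $\nu$, and Section 4 lets $\nu$ approach $1$.

## 2 Definitions and preliminaries

### 2.1 The CMMB distribution and its extension number

Let $d\ge2$, $r\in(0,1)$ and $\nu\in\mathbb R$. Throughout,
$$s=\nu-1,\qquad \lambda=\frac r{1-r},\qquad f_k=\binom dk^s\lambda^k,$$
and $\varepsilon$ equals $0$ if $d$ is even and $1$ if $d$ is odd. The distribution $\mathrm{CMMB}_d(r,\nu)$ gives each point of $\{0,1\}^d$ with $k$ ones a probability proportional to $f_k$. The sum $W$ of the components therefore satisfies $\mathbb P(W=k)\propto\binom dk^\nu\lambda^k$.

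**Definition 2.1.** The extension number $e_d=e_d(r,\nu)$ is the supremum of the integers $n\ge0$ for which there is an exchangeable Bernoulli vector $(I_1,\dots,I_{d+n})$ with $(I_1,\dots,I_d)\sim\mathrm{CMMB}_d(r,\nu)$.

Let $g_m$ be the unnormalized probability of a point of $\{0,1\}^{d+n}$ with $m$ ones. Then $e_d\ge n$ if and only if the system
$$f_k=\sum_{j=0}^n\binom nj g_{k+j},\qquad 0\le k\le d,\tag{2.1}$$
has a non-negative solution $g_0,\dots,g_{d+n}$. Interchanging zeros and ones gives $e_d(r,\nu)=e_d(1-r,\nu)$.

If the pairwise correlation $\varrho$ is negative, then $\mathrm{Var}(I_1+\dots+I_{d+n})\ge0$ gives the correlation bound
$$e_d\le1+1/|\varrho|-d.\tag{2.2}$$

Two cases follow directly from known facts.

**Proposition 2.1.** *We have $e_d(r,\nu)=\infty$ for $\nu\le1$, and $e_d(1/2,2)=d$.*

*Proof.* For every $t\ge0$, $((k!)^t)_{k\ge0}$ is the moment sequence of a positive random variable (Berg, 2005). Let $X_1,X_2$ be independent copies of this variable for $t=1-\nu$, and let $\Theta=\lambda X_1/(\lambda X_1+X_2)$. Then $f_k$ is proportional to $\mathbb E[(\lambda X_1+X_2)^d\Theta^k(1-\Theta)^{d-k}]$. The law is thus a mixture of i.i.d. laws, and $e_d=\infty$.

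The law $\mathrm{CMMB}_d(1/2,2)$ describes the first $d$ draws without replacement from an urn with $d$ zeros and $d$ ones. Hence $e_d\ge d$ and $\varrho=-1/(2d-1)$, and (2.2) gives equality. ∎

### 2.2 Alternating sums

For a real polynomial $P$, put $P^*(z)=P(d-z)$ and
$$L(P)=\sum_{k=0}^d(-1)^kP(k)f_k,\qquad \ell_m(P)=\sum_{k=0}^m(-1)^k\binom n{m-k}P(k),\quad 0\le m<n.$$
In the notation of Cossette et al. (2026), $L(1)=\mathcal G_{d,\nu-1}(-\lambda)$.

**Lemma 2.1.** *Let $1\le n\le d$ and $\alpha,\beta\in\mathbb R^n$. System (2.1) has a real solution with $g_m=\alpha_m$ and $g_{d+n-m}=\beta_m$ for $0\le m<n$ if and only if*
$$L(P)=\sum_{m=0}^{n-1}\alpha_m\ell_m(P)+(-1)^d\sum_{m=0}^{n-1}\beta_m\ell_m(P^*)\quad\text{whenever }\deg P<n.\tag{2.3}$$

*Proof.* Substitute (2.1) into $L(P)$. For $n\le m\le d$, the coefficient of $g_m$ is, up to sign, an $n$th difference of $P$, so it vanishes. The remaining terms give (2.3).

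Conversely, start from $\alpha$ and solve (2.1) recursively for $g_n,\dots,g_{d+n}$. The last $n$ values satisfy (2.3) in place of $\beta$. The $\ell_m$ are triangular in $P(0),\dots,P(n-1)$, hence linearly independent, so these values are the $\beta_m$. ∎

By the equations $k=0$ and $k=d$, a non-negative solution satisfies
$$\alpha,\beta\ge0,\qquad\sum_{m<n}\binom nm\alpha_m\le1,\qquad\sum_{m<n}\binom nm\beta_m\le\lambda^d.\tag{2.4}$$
Write $\Lambda(\varphi)=L(P)$ for $P(z)=\varphi(z/d)$, and note that $\ell_m(1)=\binom{n-1}m$. If $n$ is fixed and $e_d\ge n$, it follows that for every fixed polynomial $\varphi(x)$ of degree less than $n$,
$$\Lambda(\varphi)=A[\varphi(0)+O(1/d)]+(-1)^dA'[\varphi(1)+O(1/d)],\tag{2.5}$$
where $A=\sum_m\binom{n-1}m\alpha_m\in[0,1]$ and $A'=\sum_m\binom{n-1}m\beta_m\in[0,\lambda^d]$.

We also need an exact necessary condition.

**Lemma 2.2.** *Let $a\ge0$ be an integer, let $d\ge4a+2$, and let*
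$$P_a(z)=\binom{z+a}a\binom{d-z+a}a(d-2z)^\varepsilon .$$
*If $L(P_a)<0$, then $e_d\le2a+\varepsilon$.*

*Proof.* The number $\ell_m(P)$ is the coefficient of $x^m$ in $(1+x)^n\sum_{k\ge0}P(k)(-x)^k$. Hence the basis dual to $\ell_0,\dots,\ell_{n-1}$ is
$$b_{n,m}(z)=(-1)^m\binom{z-m+n-1}{n-1},\qquad0\le m<n.$$
We have $b_{n+1,m}=b_{n,m}\cdot(z-m+n)/n$ and $b_{n+1,m+1}=b_{n,m}\cdot(m-z)/n$. Every affine function $l$ therefore satisfies
$$l\,b_{n,m}=l(m)\,b_{n+1,m}+l(m-n)\,b_{n+1,m+1}.$$
Now $P_a$ is $b_{a+1,0}$ multiplied by $a+\varepsilon$ affine functions that are non-negative on $(-\infty,2a]$. By induction, it is a non-negative combination of the $b_{n,m}$ with $n=2a+1+\varepsilon$. Since $P_a^*=(-1)^dP_a$, the inequality $e_d\ge n$ would give $L(P_a)=\sum_m(\alpha_m+\beta_m)\ell_m(P_a)\ge0$. ∎

## 3 The CMMB family and finite extendibility

One might expect a member of the supermodular chain to extend further when it is closer to independence. This already fails in low dimension.

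**Example 1.** Let $d=6$, $r=1/2$ and $\nu=3/2$. Here $\varrho\approx-0.058$, so (2.2) allows $12$ further components. However,
$$L(P_1)=14-24\sqrt6+30\sqrt{15}-16\sqrt{20}\approx-0.152,$$
so $e_6\le2$. For $n=2$, the solution of (2.1) with $g_0=L(1)/2$ and $g_1=0$ is symmetric and non-negative, with $(g_0,\dots,g_4)\approx(0.187,0,0.813,0.824,1.412)$. Thus $e_6(1/2,3/2)=2$, whereas $e_6(1/2,2)=6$.

For the general case, assume $s>0$ and interpolate the $f_k$ by
$$f(z)=\lambda^z\left(\frac{d!}{\Gamma(1+z)\Gamma(d+1-z)}\right)^s.$$
This function is holomorphic off the cuts $(-\infty,-1]$ and $[d+1,\infty)$, and positive on $(-1,d+1)$. With $\psi=\Gamma'/\Gamma$,
$$\begin{aligned}(\log f)'(z)&=\log\lambda+s[\psi(d+1-z)-\psi(1+z)],\\(\log f)''(z)&=-s\sum_{j\ge1}\left[(z+j)^{-2}+(d-z+j)^{-2}\right].\end{aligned}\tag{3.1}$$
Below, $c$ and $C$ denote positive constants that do not depend on $d$ and may change from line to line.

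We first show that only the two ends of a solution need to be checked.

**Proposition 3.1.** *Fix $n\ge1$, $s>0$ and $\lambda>0$. For all large $d$, we have $e_d\ge n$ if and only if some $\alpha,\beta$ satisfy (2.3) and (2.4).*

*Proof.* Necessity was shown above. For sufficiency, let $g$ be the real solution given by Lemma 2.1. Let $x_0$ maximize the log-concave function $f$ on $(-1,d+1)$. By (3.1), $x_0/d$ has a limit in $(0,1)$. By the symmetry between zeros and ones, it suffices to prove that $h_k:=g_{k+n}\ge0$ for $0\le k\le x_0$. The case $k=0$ follows from (2.4).

Put $h_k=0$ for $k<-n$. Let $S$ be the shift $(Sh)_k=h_{k-1}$, and let $F=(1+S)^nh$. Then $F_k=f_k$ for $0\le k\le d$, $F_k=O(1)$ for $-n\le k<0$, and $F_k=0$ for $k<-n$. Inverting,
$$h_k=\sum_{j\ge0}(-1)^j\binom{n+j-1}jF_{k-j}.$$
Choose $q_0\in(0,1)$ with $(1-q_0)^{-n}\le3/2$, and then $\delta>0$ such that $f_{i-1}\le q_0f_i$ for $1\le i\le\delta d$. For $1\le k\le\delta d$, we obtain $h_k\ge f_k/2-Ck^{n-1}$. This is positive for large $d$, because $f_k\ge q_0^{1-k}\lambda d^s$.

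Now let $\delta d\le k\le x_0$. The estimates that follow are uniform in $k$. Put
$$q=e^{-(\log f)'(k)}\in[c,1],\qquad\phi(z)=f(z)q^{z-k}/f_k .$$
On $(-1,d+1)$, the function $\phi$ attains its maximum $1$ at $k$, and $(\log\phi)''\le-c/d$. Hence $|F_i|\le Ce^{-cd}f_k$ for $i\le k/2$.

Within distance $\sqrt d$ of $[k/3,k]$, we have $(\log\phi)''=O(1/d)$. Consequently $F_{k-j}/f_k=q^j+o(1)$ for fixed $j$. In the same region, $|\phi(x+iy)|\le\phi(x)e^{Cy^2/d}\le C$, so Cauchy's estimate with $J=2n+2$ gives $\phi^{(J)}=O(d^{-n-1})$ on $[k/3,k]$. For $k/2\le i\le k$, the number $((q-S)^JF)_i$ is $f_kq^{k-i+J}$ times the $J$th backward difference of $\phi$ at $i$. Combining the two ranges,
$$((q-S)^JF)_i=O(d^{-n-1}f_k)\qquad\text{for all }i\le k.$$

Write $1=U(x)(1+x)^n+V(x)(q-x)^J$ with $\deg U<J$ and $\deg V<n$. The coefficients of $U$ and $V$ are bounded for $q\in[0,1]$. Then $h=U(S)F+V(S)(1+S)^{-n}(q-S)^JF$. The operator $(1+S)^{-n}$ contributes $O(d)$ terms with coefficients $O(d^{n-1})$, so
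$$h_k/f_k=U(q)+o(1)=(1+q)^{-n}+o(1)>0.\qquad∎$$

We next represent $L$ by an integral. The reflection formula gives $\binom dz=-\pi^{-1}\sin(\pi z)B(-z,d+1)$, where $B$ is the beta function. On the upper side of the left cut, we therefore have
$$f(-t)=e^{i\pi s\lfloor t\rfloor}\lambda^{-t}\left(\pi^{-1}|\sin\pi t|\,B(t,d+1)\right)^s,\qquad t>1.\tag{3.2}$$
Since $|B(t-iy,d+1)|\le\Gamma(t)d^{-t}$, we also have
$$|f(-t+iy)|\le\lambda^{-t}\Gamma(t)^sd^{-st}e^{\pi sy},\qquad t>1,\ y\ge0.\tag{3.3}$$
By the residue theorem and conjugation symmetry,
$$L(P)=-\Im\int\frac{f(z)P(z)}{\sin\pi z}\,dz\tag{3.4}$$
along any path from $-1/2$ to $d+1/2$ in the upper half-plane. The endpoints may be moved to $-1$ and $d+1$, since the integrand is real on the added segments. The path may also run along the cuts, where the singularities have the integrable order $s-1$.

Let $T\ge3/2$ be a half-integer and let $H>0$. Let $E_\lambda(P)$ be the right side of (3.4) taken along the broken line $-1\to-T\to-T+iH$. Let $M(P)$ be the same expression taken from $-T+iH$ to $d+T+iH$. The substitution $z\mapsto d-\bar z$ on the remaining part of the path gives
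$$L(P)=E_\lambda(P)+(-\lambda)^dE_{1/\lambda}(P^*)+M(P).\tag{3.5}$$
If $s<1$, the integrand decays exponentially in vertical strips. In that case we take $H=\infty$, and $M=0$.

If $s>1$, put
$$N=d+1,\qquad\theta=\pi/s,\qquad u_0=\lambda^{1/s},\qquad w=u_0e^{i\theta},$$
$$\Phi(\zeta)=s[\zeta\log w-\zeta\log\zeta-(1-\zeta)\log(1-\zeta)],$$
with principal branches. For $z=N\zeta-1/2$ and $0\le\Re\zeta\le1$, Stirling's formula gives
$$\frac{f(z)}{\sin\pi z}=\frac{-2i\,(2\pi Nw)^{-s/2}}{1-e^{2\pi iz}}\exp\left\{N\Phi(\zeta)+O\!\left(\frac1{1+N\min(|\zeta|,|1-\zeta|)}\right)\right\}.\tag{3.6}$$
If $1<s<2$, we take $H=NY$, where $Y=-\cot\theta>0$.

The case $j=0$ of the next lemma parallels the negative-axis asymptotics of the Le Roy function (Boudabsa and Simon, 2021). For $s<1$, the sign of $L(1)$ is also known from Kabluchko and Marynych (2026, Theorem 1.1).

**Lemma 3.1.** *Fix $s\in(0,1)\cup(1,2)$ and an integer $j\ge0$, and take $T=3/2$. As $d\to\infty$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*
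$$E_\lambda\big((z+1)^j\big)\sim(-1)^j\,\frac{\sin\pi s}{\pi}\,\frac{\Gamma(s+j)}{\lambda d^s(s\log d)^{s+j}}.$$

*Proof.* By (3.2), the horizontal part equals
$$\frac{\sin\pi s}{\pi^s}\int_0^{1/2}(\sin\pi t)^{s-1}B(1+t,d+1)^s\lambda^{-1-t}(-t)^j\,dt.$$
Since $B(1+t,d+1)\sim\Gamma(1+t)d^{-1-t}$ uniformly in $t$, Watson's lemma gives the stated expression. It remains to show that the vertical part is $O(d^{-3s/2})$. For $s<1$, this follows from (3.3).

For $1<s<2$, we have
$$\frac{d}{dy}\Re\Phi(iy)=s(\pi/2+\arctan y-\theta),$$
which is increasing and is negative on $[0,Y)$. Hence $\Re\Phi(iy)\le-cy$ on $[0,Y]$. By (3.6), $|f(z)/\sin\pi z|\le Cd^{-s/2}e^{-cy}$ for $z=-1/2+iy$ with $0\le y\le NY$. For these $z$,
$$|f(z-1)/f(z)|=\lambda^{-1}|z/(d+1-z)|^s\le C(1+y)^sd^{-s}.$$
Multiplying the two bounds and integrating completes the proof. ∎

We can now collect the three contributions to (3.5).

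**Lemma 3.2.** *Fix $s>0$ with $s\ne1$, and let $\lambda=\lambda_d\le1$ have a positive limit as $d\to\infty$. If $s>1$, put $\rho=\lim|1+w|$ and $\zeta_0=\lim w/(1+w)$, so that $\zeta_0\notin\mathbb R$. For every fixed real polynomial $\varphi$,*
$$\Lambda(\varphi)=\eta[\varphi(0)+o(1)]+(-1)^d\eta'[\varphi(1)+o(1)]+\Re\{\omega[\varphi(\zeta_0)+o(1)]\}.\tag{3.7}$$
*Here $\eta'=\lambda^{d+2}\eta$, with*
$$\eta=\frac{\sin\pi s}{\pi}\,\frac{\Gamma(s)}{\lambda d^s(s\log d)^s}\quad\text{if }s<2,\qquad\eta=0\quad\text{if }s\ge2.$$
*If $s<1$ or $\rho<1$, the last term is absent and we set $\omega=0$. Otherwise,*
$$\omega=2s^{-1/2}(2\pi Nw)^{(1-s)/2}(1+w)^{sN-1}.$$

*Proof.* For $s<2$, expand $\varphi(z/d)$ and $\varphi(1-z/d)$ in powers of $z+1$. Lemma 3.1 shows that the first two terms of (3.5) give the first two terms of (3.7). This settles the case $s<1$.

For $s>1$, consider the circular arc $\zeta(u)=ue^{i\theta}/(1+ue^{i\theta})$. If $s<2$, let $u$ range over $[u_1,1/u_1]$ with $u_1=-\cos\theta$, so that the arc joins $iY$ to $1+iY$. If $s\ge2$, let $u$ range over $(0,\infty)$, so that the arc joins $0$ to $1$. On the arc,
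$$\Re\zeta'(u)=\frac{2u+(1+u^2)\cos\theta}{|1+ue^{i\theta}|^4}>0,\qquad\frac d{du}\Phi(\zeta(u))=s\log(u_0/u)\,\zeta'(u).$$
For $s<2$, the inequality holds because the numerator is concave and positive at both ends. Thus the arc lies in $0\le\Re\zeta\le1$, and $\Re\Phi$ increases for $u<u_0$ and decreases for $u>u_0$. Moreover, $\Phi(\zeta(u_0))=s\log(1+w)$. The path $z=N\zeta(u)-1/2$ stays a fixed distance from the integers, so $1/(1-e^{2\pi iz})$ is bounded on it.

If $s\ge2$, we use this path directly in (3.4). If $s<2$, we compute $M$ along this path and two horizontal segments of length one at height $NY$. The left segment contributes $O(e^{-cd})$, because $\Re\Phi(iY)<0$ and $(\log f)'=O(1)$ on it. The same bound holds for the right segment, by reflection and $\lambda\le1$.

Suppose that $\rho<1$, which forces $s<2$. Since $u_0\le1<1/u_1$, the maximum of $\Re\Phi$ on the arc is either $\Re\Phi(iY)$ or $s\log|1+w|$. The arc therefore contributes $O(e^{-cd})=o(|\eta|)$.

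Suppose that $\rho\ge1$. For $s<2$, this means $\lim u_0\ge2u_1$. So in every case $u_0$ stays away from the ends of the range. The second derivative of $\Phi(\zeta(u))$ at $u_0$ is $-s\zeta'(u_0)/u_0$, whose real part is negative, and $u_0\zeta'(u_0)=w/(1+w)^2$. Laplace's method gives
$$\int e^{N\Phi(\zeta)}\varphi(\zeta)\,d\zeta=(1+w)^{sN}\sqrt{\frac{2\pi}{sN}}\,\frac{w^{1/2}}{1+w}\,[\varphi(\zeta_0)+o(1)].$$
The error factor in (3.6) and the factor $1/(1-e^{2\pi iz})$ are bounded on the arc and tend to $1$ near $u_0$. With $dz=N\,d\zeta$, we obtain the last term of (3.7). ∎

Our first main result follows.

**Theorem 3.1.** *Let $\nu>1$ and let $K\subset(0,1)$ be compact. There is $d_0=d_0(\nu,K)$ such that $e_d(r,\nu)\le3$ for all $d\ge d_0$ and all $r\in K$ with $(r,\nu)\ne(1/2,2)$.*

*Proof.* By symmetry and compactness, it suffices to consider a sequence $d\to\infty$ along which $\lambda=\lambda_d\le1$ has a positive limit.

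*Case $s<1$.* We have $P_1=\sum_{j=1}^3c_j(z+1)^j$ with $c_1=(d+2)^{1+\varepsilon}$ and $c_2,c_3=O(c_1)$. By Lemma 3.1, the term $j=1$ dominates, so $E_\lambda(P_1)$ and $E_{1/\lambda}(P_1)$ are eventually negative. Then $L(P_1)=E_\lambda(P_1)+\lambda^dE_{1/\lambda}(P_1)<0$, and Lemma 2.2 gives $e_d\le2+\varepsilon$.

*Case $s=1$ and $\lambda<1$.* Put $D=(1-\lambda)^d$ and $\kappa=\lambda/(1-\lambda)$. The binomial theorem gives
$$\Lambda(1)=D,\qquad\Lambda(x)=-\kappa D,\qquad\Lambda(x(1-x))=-(1-1/d)\kappa(1+\kappa)D.$$
Suppose that $e_d\ge3$. Applying (2.5) to $1-x$ and $x$ gives $A+A'=O((1+\kappa)D)$. Applying it to $x(1-x)$ then gives $\kappa=O(1/d)$, although $\kappa\ge\lambda$. Hence $e_d\le2$ eventually.

*Case $s>1$.* Here $\eta,\eta'\le0$, and either $\eta<0$ or $\omega\ne0$. Suppose that $e_d\ge4$ along a subsequence, and put $\Sigma=A+|\eta|+A'+|\eta'|+|\omega|>0$. Comparing (2.5) and (3.7), we find for every real $\varphi$ of degree at most three that
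$$(A+|\eta|)\varphi(0)+(-1)^d(A'+|\eta'|)\varphi(1)-\Re\{\omega\varphi(\zeta_0)\}=o(\Sigma).\tag{3.8}$$
Such a polynomial can take any real values at $0$ and $1$ together with any complex value at $\zeta_0$. Hence $A+|\eta|$, $A'+|\eta'|$ and $\omega$ are all $o(\Sigma)$, a contradiction. ∎

To state the exact values, note that $(-2\cos(\pi/s))^s$ decreases strictly from $1$ to $0$ on $[3/2,2]$. Define $\nu_*(r)\in[5/2,3)$ by
$$\left(-2\cos\frac{\pi}{\nu_*-1}\right)^{\nu_*-1}=\min(\lambda,1/\lambda).$$
For fixed $\lambda\le1$ and $\nu>2$, we have $\rho^2-1=u_0(u_0+2\cos\theta)$. Thus $\rho-1$ has the sign of $\nu-\nu_*(r)$.

**Theorem 3.2.** *Fix $r\in(0,1)$ and $\nu>1$. The following holds for all sufficiently large $d$.*

*(i) If $r=1/2$, then*
$$e_d=\begin{cases}2+\varepsilon,&1<\nu<2,\\ d,&\nu=2,\\ \varepsilon,&\nu>2,\ \nu\ne5/2,\\ (d+2)\bmod4,&\nu=5/2.\end{cases}$$

*(ii) If $r\ne1/2$, then*
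$$e_d=\begin{cases}1,&1<\nu<2,\\ 1+\varepsilon,&\nu=2,\ r\in[1/3,2/3],\\ 1,&\nu=2,\ r\notin[1/3,2/3],\\ 0,&2<\nu<\nu_*(r),\end{cases}$$
*while $e_d\le2$ for $\nu=\nu_*(r)$ and $e_d\le1$ for $\nu>\nu_*(r)$.*

*Moreover, for each $\nu>2$ and Lebesgue-almost every $r$, we have $e_d=0$ for all large $d$.*

*Proof.* (i) The case $\nu=2$ is Proposition 2.1. For $\lambda=1$, we have $L(P^*)=(-1)^dL(P)$. In particular $L(1)=0$ for odd $d$, so $e_d\ge\varepsilon$ by Proposition 3.1 with $\alpha=\beta=0$. Put
$$\tau=\tfrac12\Lambda\big((1-2x)^\varepsilon\big).$$
If $\tau<0$, then $e_d=\varepsilon$ by Lemma 2.2 with $a=0$. If $|\tau|\to\infty$, the same conclusion follows from (2.5).

If $0\le\tau\le1$, then $e_d\ge2+\varepsilon$. To see this, apply Proposition 3.1 with $n=2+\varepsilon$, $\alpha_0=\beta_0=\tau$, and all other entries zero. Condition (2.3) reads $L(P)=\tau[P(0)+(-1)^dP(d)]$. It holds for $P=(d-2z)^\varepsilon$ by the definition of $\tau$. For the other powers of $d-2z$ of degree less than $n$, both sides vanish by symmetry.

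For $\nu<5/2$ with $\nu\ne2$, Lemma 3.2 gives $\tau\sim\eta$. If $\nu<2$, then $\tau\in(0,1)$, and the matching bound $e_d\le2+\varepsilon$ was shown in the proof of Theorem 3.1. If $2<\nu<5/2$, then $\tau<0$.

For $\nu\ge5/2$, we have $\omega=i^d|\omega|$ and $1-2\zeta_0=-i\tan(\theta/2)$. Hence
$$2\tau\sim(-1)^{\lfloor d/2\rfloor}|\omega|\tan^\varepsilon(\theta/2).$$
If $\nu>5/2$, then $|\tau|\to\infty$. If $\nu=5/2$, then $|\omega|$ has order $d^{-1/4}$. So $e_d=\varepsilon$ for $d\equiv2,3\pmod4$, and $e_d\ge2+\varepsilon$ for $d\equiv0,1\pmod4$. For $d\equiv1$, Theorem 3.1 gives equality. For $d\equiv0$, the identity $\zeta_0(1-\zeta_0)=1$ gives $\Lambda(x(1-x))\sim|\omega|$. If $e_d\ge3$, this quantity would be $O(1/d)$ by (2.5), so $e_d=2$.

(ii) We may assume $\lambda<1$. By Proposition 3.1,
$$e_d\ge1\iff L(1)\in[0,1]+(-1)^d[0,\lambda^d].\tag{3.9}$$
We have $L(1)=D$ for $\nu=2$, and $L(1)\sim\eta$ for every other $\nu<\nu_*$. Hence $e_d\ge1$ for $\nu\le2$, and $e_d=0$ for $2<\nu<\nu_*$.

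For $n=2$, condition (2.3) consists of the equations
$$\begin{aligned}L(1)&=\alpha_0+\alpha_1+(-1)^d(\beta_0+\beta_1),\\L(z+1)&=\alpha_0+(-1)^d[(d+1)\beta_0+(d+2)\beta_1].\end{aligned}$$
In view of (2.4), $e_d\ge2$ requires $L(z+1)\ge-\varepsilon(d+1)\lambda^d$. For $\nu<2$ this fails, because (3.5) and Lemma 3.1 give $L(z+1)<-1/d$.

For $\nu=2$, we have $L(z+1)=-(d\kappa-1)D$, so the requirement fails unless $d$ is odd and $\lambda\ge1/2$. In that remaining case, take
$$\alpha_0=\beta_1=0,\qquad\beta_0=\frac{(d\kappa-1)D}{d+1},\qquad\alpha_1=D+\beta_0.$$
These values solve both equations. They satisfy (2.4), since $\beta_0\le\kappa D\le\lambda^d$ and $\alpha_1\to0$. Thus $e_d\ge2$, and $e_d\le2$ was shown in the proof of Theorem 3.1.

For $\nu=\nu_*$, suppose that $e_d\ge3$ infinitely often. Then (3.8) holds for quadratic $\varphi$, and $A'+|\eta'|=O(\lambda^d)=o(|\eta|)$. Prescribing only $\varphi(0)$ and $\varphi(\zeta_0)$ gives the same contradiction as before.

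For $\nu>\nu_*$, Lemma 3.2 and $\zeta_0\notin\mathbb R$ give
$$|\Lambda(1)|+|\Lambda(x)|\ge e^{cd},\tag{3.10}$$
so $e_d\le1$ by (2.5).

For the last assertion, fix $\nu>2$. At most two values of $r$ satisfy $\nu_*(r)=\nu$, so it suffices to consider a compact interval of values $\lambda<1$ on which $\rho>1$. The bound (3.10) is uniform there, since Lemma 3.2 allows $\lambda$ to vary with $d$. Regard $G(\lambda)=\Lambda(1)$ as a polynomial of degree $d$ in $\lambda$, so that $\lambda G'(\lambda)=d\,\Lambda(x)$. By (3.9), $e_d\ge1$ requires $|G|\le2$. This holds on at most $d$ subintervals, and on each of them $|G'|\ge e^{cd}$ for large $d$. Their total length is at most $4de^{-cd}$, and the Borel–Cantelli lemma completes the proof. ∎

In the supermodular chain of Cossette et al. (2026), the marginal mean is fixed and $r$ depends on $d$. The uniformity in Theorem 3.1 covers this parametrization.

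**Corollary 3.1.** *Let $p\in(0,1)$ and $\nu>1$, with $(p,\nu)\ne(1/2,2)$. For all large $d$, the CMMB law with dimension $d$, parameter $\nu$ and marginal mean $p$ is not a margin of any exchangeable law on $\{0,1\}^{d+4}$.*

*Proof.* The mean of $W$ is strictly increasing in $r$. For fixed $r$, Stirling's formula shows that $W/d\to\lambda^{1/\nu}/(1+\lambda^{1/\nu})$ in probability. Hence the value $r_d$ that gives marginal mean $p$ converges to a point of $(0,1)$. Since $r_d=1/2$ only when $p=1/2$, Theorem 3.1 applies. ∎

## 4 Weak dependence and further research

We now let $\nu-1$ be small and allow it to depend on $d$. In this section $r$ lies in a compact set $K\subset(0,1)$, and all constants depend only on $K$.

For integers $j\ge0$ and real $y$, we will use
$$|\Gamma(j+\tfrac12+iy)|\le j!\binom{|y|+j}j\sqrt{\frac{\pi}{\cosh\pi y}}\le4\cdot3^jj!\,e^{-|y|}.\tag{4.1}$$
The second inequality follows from $\sum_{j\ge0}\binom{|y|+j}j3^{-j}=(3/2)^{|y|+1}$.

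### 4.1 An explicit extension

As Liggett et al. (2007) do for the Curie–Weiss model, we write down a signed solution of (2.1) and then find conditions under which it is positive.

**Proposition 4.1.** *There is $C_1>1$ such that $e_d\ge n$ whenever $r\in K$, $n\ge1$, $0<s\le1/2$ and $s\le(C_1d^s)^{-n}$.*

*Proof.* For $0\le m\le d+n$, define
$$g^{(n)}_m=\frac1{2\pi i}\int_{\Re z=x}B(m-z,n-m+z)f(z)\,dz,\qquad x\in(m-n,m)\cap(-1,d+1).$$
The integrand decays exponentially, so the choice of $x$ is immaterial. For $n=1$, the kernel is $\pi/\sin\pi(m-z)$, and the residue at $k$ gives $g_k^{(1)}+g_{k+1}^{(1)}=f_k$. For $n\ge2$, the identity $B(u,v+1)+B(u+1,v)=B(u,v)$ gives $g^{(n)}_m+g^{(n)}_{m+1}=g^{(n-1)}_m$. Thus the real numbers $g^{(n)}_m$ solve (2.1).

Take $x=\min(m,d+1)-1/2$ and write $f(x+iy)=f(x)\mu^{iy}e^{\Delta(y)}$, where $\log\mu=(\log f)'(x)$. By (3.1),
$$1+\max(\mu,1/\mu)\le Cd^s,\qquad|\Delta(y)|\le\pi^2sy^2/2.$$
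The product formula for $\Gamma$ gives
$$e^{\Re\Delta(y)}\le\prod_{j\ge1}\left(1+\frac{y^2}{(j-1/2)^2}\right)^s=\cosh^s(\pi y).$$
Hence $|e^{\Delta(y)}-1|\le Csy^2e^{\pi|y|/2}$. By (4.1), the beta kernel has modulus at most $C3^ne^{-2|y|}$.

The kernel also equals $\int_0^\infty v^{m-x-iy-1}(1+v)^{-n}dv$. Fourier inversion therefore gives
$$\frac{g^{(n)}_m}{f(x)}\ge\frac{\mu^{m-x}}{(1+\mu)^n}-Cs3^n\ge(Cd^s)^{-n}-Cs3^n.$$
This is positive under the stated condition if $C_1$ is large enough. ∎

### 4.2 The order of the extension number

This construction is optimal up to constants.

**Theorem 4.1.** *For every compact $K\subset(0,1)$, there are $c_0,C_0>0$ such that, whenever $r\in K$ and $e^{-c_0d}\le\nu-1\le c_0$,*
$$\lfloor c_0Q\rfloor\le e_d(r,\nu)\le C_0(Q+1),\qquad\text{where}\quad Q=\frac{\log(1/(\nu-1))}{1+(\nu-1)\log d}.$$

*Proof.* The lower bound follows from Proposition 4.1.

For the upper bound, let $\bar\lambda$ bound $\lambda$ and $1/\lambda$ on $K$, and fix an integer $b\ge4e^2\bar\lambda$. Put
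$$j=\lceil Q\rceil+j_0,\qquad a=bj,\qquad T=j+\tfrac12,$$
where the integer $j_0\ge1$ will depend only on $K$. We have $j\le\log(1/s)+j_0+1$. Once $j_0$ is fixed, a small enough $c_0$ therefore ensures that
$$s\le1/5,\qquad sj\le1,\qquad4(a+2)\le5b\log(1/s)\le d.$$

Write $P_a(z)=\binom{z+a}aR(z)$. Then $R(-t)\ge R(0)>0$ for $t\ge0$, and
$$|R(z)|\le R(0)e^{(a+2)|z|/d}\le R(0)e^{|z|/4}.$$
By the reflection formula,
$$E_\lambda(P_a)=\frac1\pi\Im\int B(-z,a+1+z)f(z)R(z)\,dz,$$
along $-1\to-T\to-T+i\infty$. By (3.2), the horizontal part equals
$$-\frac1\pi\int_1^TB(t,a+1-t)\,|f(-t)|\sin(\pi s\lfloor t\rfloor)\,R(-t)\,dt.$$
The integrand is non-negative because $sj\le1$. On $[5/4,3/2]$, we have $B(t,a+1-t)\ge1/(a(a+1))$ and $|f(-t)|\ge cd^{-3s/2}$. The horizontal part is therefore at most
$$-c\,s\,j^{-2}d^{-3s/2}R(0).$$

On the vertical part, $z=-T+iy$. By (4.1) and $|\Gamma(a-j+1/2+iy)|\le(a-j)!$,
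$$|B(-z,a+1+z)|\le4\cdot3^j\binom aj^{-1}e^{-y}\le4(3/b)^je^{-y}.$$
We combine this with the bound on $R$ and with (3.3), using $\Gamma(T)^s\le j^{js}\le j$. Since $\pi/5+1/4<1$ and $3e^{1/4}<4$, the vertical part has modulus at most
$$Cj(4\bar\lambda/b)^jd^{-sT}R(0)\le Cje^{-2j}d^{-sT}R(0).$$

The ratio of the moduli of the vertical and horizontal parts is thus at most
$$Cs^{-1}j^3e^{-2j}d^{-s(j-1)}\le C_2s^{-1}e^{-(j-1)(1+s\log d)}\le C_2e^{1-j_0},$$
where $C_2$ does not depend on $j_0$. Choose $j_0$ so that the last quantity is less than $1$. Then $E_\lambda(P_a)<0$, and likewise $E_{1/\lambda}(P_a)<0$. By (3.5), $L(P_a)<0$, and Lemma 2.2 gives $e_d\le2bj+1\le C_0(Q+1)$. ∎

**Example 2.** Fix $r$. If $\nu=1+d^{-\gamma}$ with $\gamma>0$, then $Q\sim\gamma\log d$, so $e_d$ has order $\log d$. More generally, let $\nu=\nu_d\to1$ within the range of Theorem 4.1. Then $e_d$ stays bounded if and only if $Q$ does, that is, if and only if
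$$\liminf_{d\to\infty}\frac{(\nu_d-1)\log d}{\log\log d}>0.$$

Some questions remain open. For $r\ne1/2$, Theorem 3.2 gives only upper bounds on the curve $\nu=\nu_*(r)$ and on a null set of parameters above it. We have not determined the best constants in Theorem 4.1. Finally, all our results concern exact equality of distributions, and it would be interesting to find how fast the total variation distance from $\mathrm{CMMB}_d(r,\nu)$ to the laws admitting $n$ further components decays with $d$.
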